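\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sig}{\mathrm{SIG}}
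\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Finding the Best-Fitting ReLU in Polynomial Time\\ under Gaussian Marginals and Non-Vanishing Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic ReLU regression. The learner sees examples $(\bx,y)$ with $\bx$ standard Gaussian in $\R^d$, and must reach square loss $\opt+\eps$, where $\opt$ is the least loss of a ReLU with an arbitrary threshold. Diakonikolas, Kane and Zarifis proved a Statistical Query (SQ) lower bound of $d^{\poly(1/\eps)}$ for this task, using labels that are polynomially larger than the ReLU that fits them. We show that this mismatch of scales is necessary. Suppose that the labels lie in $[-1,1]$, or more generally have a Lipschitz envelope of unit size, and that the best ReLU has norm at least $\Delta$. Then loss $\opt+\eps$ can be reached in time $d^{O(1/\Delta)}\poly(1/\eps)$, and a \emph{ReLU} with this loss can be found in time $d^{O(1/\Delta)}(1/\eps)^{\poly(1/\Delta)}$. For every fixed $\Delta$, the non-convex loss is therefore globally minimized in time $\poly(d/\eps)$. The exponent $1/\Delta$ is optimal for SQ algorithms. We also show that the SQ exponent becomes $\Theta(\sqrt{\log(1/\eps)})$ when the labels are only sub-Gaussian, and that halfspaces remain hard at every fixed noise level.
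\end{abstract}

\section{Introduction}

\subsection{Background and Problem Motivation}

A ReLU is a function $g(\bx)=\relu(\dotp{\bw}{\bx}+\theta)$, where $\relu(z)=\max\{z,0\}$, $\bw\in\R^d$ and $\theta\in\R$. Fitting one ReLU to data is the smallest case of training a neural network, and its square loss is already non-convex. We consider the following version of the task.

\begin{problem}[ReLU Regression]\label{prob}
We receive independent examples $(\bx,y)\in\R^d\times\R$ with $\bx\sim\mathcal N(\mathbf 0,\mathbf I)$. Let $L(h)=\E[(h(\bx)-y)^2]$, and let $\opt$ be the infimum of $L$ over all ReLUs. We must output $h$ with $L(h)\le\opt+\eps$. The algorithm is \emph{proper} if $h$ is a ReLU.
\end{problem}

For suitably normalized labels, Problem~\ref{prob} can be solved in time $d^{\poly(1/\eps)}$ \cite{DGKKS20,DKKTZ21}. Faster algorithms relax the guarantee. Loss $O(\opt)+\eps$ is achievable in polynomial time \cite{DGKKS20,GV24}, and so is loss $(1+\gamma)\opt+\eps$ for each fixed $\gamma>0$ \cite{DGKKS20,LWY27}. When $\opt$ is a constant, the latter schemes solve Problem~\ref{prob} only if $\gamma=O(\eps)$, and the exponent of $d$ again grows with $1/\eps$.

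Diakonikolas, Kane and Zarifis \cite{DKZ20} and, independently, Goel, Gollakota and Klivans \cite{GGK20} explained this behavior by SQ lower bounds of $d^{\poly(1/\eps)}$. The exponent was sharpened in \cite{DKPZ21}, and cryptographic hardness was shown in \cite{DKR23}.

The hard instances of \cite{DKZ20} have an unusual feature. They start from a function $f:\R\to\{\pm1\}$ whose first $k$ Gaussian moments vanish, and give $\bx$ the label $C\cdot f(\dotp{\bv}{\bx})$ with $C=\poly(k)$. The factor $C$ lets a ReLU of constant norm improve on the zero function. Even the best ReLU, however, explains only a $1/\poly(k)$ fraction of $\E[y^2]$. Likewise, in their instances for halfspaces the optimal error tends to $1/2$. These instances show that a faint signal is hard to detect. They do not say whether a strong signal is hard to fit precisely, so we ask:
\begin{center}
\emph{Is the factor $C$ necessary? Does optimal error remain hard to achieve\\ when the best ReLU is on the same scale as the labels?}
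\end{center}
\emph{We show that in this case the problem is solvable in polynomial time, even properly.} The next definition fixes the two scales.

\begin{definition}[Scale and Signal]\label{def:scale}
The labels have \emph{unit scale} if $\E[y^2\mid\bx]\le m(\bx)^2$ for some $1$-Lipschitz function $m\ge0$ with $\E[m(\bx)^2]\le1$. The \emph{signal} is $\sig=(\E[y^2]-\opt)^{1/2}$.
\end{definition}

Arbitrary labels in $[-1,1]$ have unit scale. After rescaling, so does any Lipschitz function of $\bx$ plus noise of bounded conditional second moment. The noise need not be centered or independent of $\bx$, and the learner does not know $m$. The signal equals the $L^2$-norm of the best ReLU (Lemma~\ref{lem:opt}).

Our lower bounds use the SQ model of Kearns \cite{Kea98}.

\begin{definition}[SQ Complexity]
An SQ algorithm submits functions $q:\R^d\times\R\to[-1,1]$ and receives $\E[q(\bx,y)]$ up to an adversarial additive error, bounded by the \emph{tolerance}. A task has \emph{SQ complexity} at least $Q$ if no algorithm solves it with probability $2/3$ using at most $Q$ queries of tolerance at least $1/Q$.
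\end{definition}

\subsection{Our Results and Techniques}

Throughout, $d\ge2$, $\Delta\in(0,1]$ and $\eps,\delta\in(0,1/2]$. Our first result removes $\eps$ from the exponent of $d$.

\begin{theorem}\label{thm:improper}
Suppose that the labels have unit scale and $\sig\ge\Delta$. Given $\Delta,\eps,\delta$, one can solve Problem~\ref{prob} with probability $1-\delta$ using $d^{O(1/\Delta)}\poly(1/\eps)\log(1/\delta)$ samples and time.
\end{theorem}

The hypothesis in Theorem~\ref{thm:improper} is piecewise polynomial, and it may succeed by outperforming every ReLU without locating the best one. Our main result finds a ReLU.

\begin{theorem}\label{thm:proper}
Under the same assumptions and with the same sample bound, one can find a ReLU $g$ with $L(g)\le\opt+\eps$, with probability $1-\delta$, in time $d^{O(1/\Delta)}(1/\eps)^{\poly(1/\Delta)}\log(1/\delta)$.
\end{theorem}

For example, if $|y|\le1$ and some ReLU improves on the zero function by $0.01$, then $L$ can be minimized over all ReLUs to accuracy $\eps$ in time $\poly(d/\eps)$. Both algorithms use the data only to estimate means of variables $y\varphi(\bx)$ with bounded second moments. After truncation, they are SQ algorithms. The next theorem shows the limits of these results.

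\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following hold for large $d$ and $d^{-c}\le\eps\le c$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\sqrt{2\eps}\le\Delta\le c$, Problem~\ref{prob} with $y\in\{\pm1\}$ and $\sig\ge\Delta$ has SQ complexity $d^{\Omega(1/\Delta)}$.
\item Problem~\ref{prob} with $\sig^2\ge1/2$ and $\pr[|y|>\zeta]\le2e^{-\zeta^2/8}$ for all $\zeta>0$ has SQ complexity $d^{\Omega(\sqrt{\log(1/\eps)})}$.
\item Let $\eps/c\le\nu\le1/4$. Agnostically learning halfspaces under Gaussian marginals to excess 0-1 error $\eps$ has SQ complexity $d^{\Omega((\nu/\eps)^2/\log(\nu/\eps))}$, even if some halfspace has error at most $\nu$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Part (i) is essentially the lower bound of \cite{DKPZ21}. We include it because it shows that our exponent $1/\Delta$ is optimal.

Part (ii) shows that a bound on the tails of $y$ alone cannot replace Definition~\ref{def:scale}. It is also tight. Clipping such labels at $O(\sqrt{\log(1/\eps)})$ changes $y$ by at most $\eps^2$ in $L^2$, and hence changes $\sig$ and every $\sqrt{L(h)}$ by at most $\eps^2$. After rescaling, Theorem~\ref{thm:improper} gives time $d^{O(\sqrt{\log(1/\eps)})}\poly(1/\eps)$.

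Part (iii) shows that the two problems treated together in \cite{DKZ20} behave differently at constant signal: ReLUs become easy and halfspaces do not.

The free threshold matters in Theorem~\ref{thm:proper}. Assuming that noisy sparse parities are hard, finding the best ReLU with $\theta=0$ takes time $d^{\Omega(\log(1/\eps))}$ \cite{GKK19}. The instances there have balanced labels in $\{0,1\}$, so their signal is constant. Under that assumption, allowing a threshold therefore makes the optimization \emph{easier}. We do not know whether the exponent of $1/\eps$ in Theorem~\ref{thm:proper} must depend on $\Delta$.

\paragraph{Technical Overview.}
Take $\Delta$ to be a constant, and let $g^*$ be the best ReLU, with weight vector $\bw^*$. Suppose we know a line $\R\bu$ at distance $b$ from $\bw^*$. We approximate $g^*$ by a polynomial of degree $k$ on each hyperplane orthogonal to $\bu$. The kink of $g^*$ is visible on about a $b$ fraction of these hyperplanes, and on each of them it causes $L^1$-error $b/k$. The total error is $O(b^2/k)$. The information that we need about $\bw^*$ also has order $b^2$, so a \emph{constant} degree suffices at every scale $b$.

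For Theorem~\ref{thm:improper}, this gives a dichotomy. Regression on the hyperplanes either does as well as $g^*$, or returns a function close enough to $g^*$ to halve $b$.

A proper learner cannot use the first outcome. It needs the following consequence of global optimality (Lemma~\ref{lem:rigid}): averaging $g^*$ along a unit vector $\bv$ lowers its correlation with the labels by $\Omega(\dotp{\bw^*}{\bv}^2)$. The reason is that the average is a mixture of ReLUs with different thresholds, and so with different norms. This loss in correlation exceeds the approximation error, so low-degree moments near the kink detect it. They place $\bw^*$ near a subspace whose dimension does not depend on the scale. We search that subspace coarsely and recurse.

\paragraph{Related Work.}
Polynomial regression localized around a current guess goes back to \cite{Dan15,DGKKS20}. The use of an influence matrix for proper learning comes from \cite{DKKTZ21}, as does the observation that averaging out a direction gives a mixture over thresholds. The closest work is the proper $(1+\gamma)$-approximation of Liu, Wang and Yan \cite{LWY27}, which allows general labels and networks. It combines the mixture observation with a search tree of logarithmic depth and bounded branching, and our search has the same shape. Applied to a minimizer, the mixture observation gives Lemma~\ref{lem:rigid} with $0$ on the right-hand side. The quadratic gain in that lemma, matched against the quadratic approximation error, is what lets us dispense with the slack $\gamma\opt$. Our univariate approximation uses band-limited smoothing as in \cite{DKN10}. Our lower bounds place the hidden-direction construction of \cite{DKS17,DKZ20} inside a band. They use duality as in \cite{DKPZ21} and periodic labels as in \cite{DKR23}.

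\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $Z$ for a standard univariate Gaussian and $\phi$ for its density. For functions, $\dotp{\cdot}{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_q$ denote the Gaussian inner product, $L^2$-norm and $L^q$-norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Let $\eta(\bx)=\E[y\mid\bx]$, so that
\[L(h)=\E[y^2]-2\dotp{\eta}{h}+\|h\|^2.\]
For unit-scale labels, $|\eta|\le m$ and $\opt\le1$. We estimate expectations by the median of means. We count real arithmetic operations, and treat univariate Gaussian integrals, Gaussian quantiles and eigendecompositions as exact.

\paragraph{Gaussian Estimates.}
Call $F\ge0$ an \emph{envelope} if it is $10$-Lipschitz and $\|F\|\le10$.

\begin{fact}\label{fact:gauss}
Let $F$ be an envelope and $q$ a polynomial of degree at most $k$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
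\item $\|F\|_4\lesssim1$, and $\E[F^2\Ind_\cE]\lesssim p\log(2/p)$ whenever $\pr[\cE]\le2p$ and $p\le1$.
\item $\E[F^2\mid\bx_U]\lesssim1+\|\bx_U\|^2$ for every subspace $U$ of dimension at most $2$.
\item $\|q\|_4\le3^{k/2}\|q\|$, $\|q\|\le3^k\|q\|_1$, and $\E\|\nabla q\|^2\le k\|q\|^2$.
\end{enumerate}
\end{fact}

Part (i) follows from Gaussian concentration. Part (ii) follows from $|F(\bx)-F(\bx_{U^\perp})|\le10\|\bx_U\|$. Part (iii) follows from hypercontractivity and the Hermite expansion; see \cite{OD14}.

For $t\in\R$, let $p=\pr[Z>t]$, $T=1+\max\{t,0\}$ and $Y=\relu(Z-t)$. For $t\ge0$ and $0\le j\le4$ we have $\int_0^\infty\zeta^j\phi(t+\zeta)\,d\zeta\asymp\phi(t)/T^{j+1}$. In particular, $p\asymp\phi(t)/T$ and $\E[Y^2]\asymp p/T^2$. For $t<0$ and $1\le j\le4$ we have $\E[Y^j]\asymp(1+|t|)^j$. In both cases,
\begin{equation}\label{eq:tails}
\E[Y]^2\asymp p\,\E[Y^2],\quad \E[Z^2Y^2]\lesssim T^2\E[Y^2],\quad \pr[Z>t+1/T]\gtrsim p,\quad \log(2/p)\lesssim T^2.
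\end{equation}

\paragraph{The Best-Fitting ReLU.}
Until Section~\ref{sec:lower}, the labels have unit scale and $\sig\ge\Delta$. The next lemma shows that a minimizer $g^*=\relu(\ell^*)$ exists. We write $\ell^*(\bx)=\dotp{\bw^*}{\bx}+\theta^*$, $\ba^*=(\bw^*,\theta^*)$ and $W=\|\bw^*\|$. If $W>0$, we set $t=-\theta^*/W$, define $p,T$ as above, and let
\[\kappa=p/T^2\le1.\]
If $W=0$, we let $\kappa=1$.

\begin{lemma}\label{lem:opt}
The infimum $\opt$ is attained by a ReLU $g^*$ with $\|g^*\|=\sig$. It satisfies
\begin{equation}\label{eq:optimal}
\dotp{\eta}{g^*}=\|g^*\|^2,\qquad \dotp{\eta}{g}\le\|g^*\|\,\|g\|\quad\text{for every ReLU }g.
\end{equation}
Moreover, $\Delta\le\|\ba^*\|\lesssim1/\Delta$ and $\kappa\gtrsim\Delta^3$. If $W>0$, then $T\lesssim1/\Delta$ and
\begin{equation}\label{eq:kink}
e^{-0.3t^2}(1+1/W)\lesssim\kappa/\Delta.
\end{equation}
\end{lemma}

\begin{proof}
ReLUs form a cone. Minimizing $L(\lambda g)$ over $\lambda\ge0$ shows that $\sig$ is the supremum of $\dotp{\eta}{g}$ over ReLUs of norm one. These are the constant $1$ and the normalizations of $\relu(\dotp{\bu}{\bx}-t)$ for unit vectors $\bu$. As $t\to-\infty$, the latter tend to $1$ in $L^2$. As $t\to\infty$, their correlation with $\eta$ is at most $\|m\Ind\{\dotp{\bu}{\bx}>t\}\|\to0$. Both limits are uniform in $\bu$, so the supremum is attained. Scaling a maximizer by $\sig$ gives $g^*$ and \eqref{eq:optimal}. Also $\|\ba^*\|=\|\ell^*\|\ge\|g^*\|\ge\Delta$.

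If $W=0$ or $t<0$, then $\kappa\ge1/2$ and $\|\ba^*\|\asymp\|g^*\|\le1$. For $t<0$, \eqref{eq:kink} follows from $1/W=\sqrt{1+t^2}/\|\ba^*\|$.

Now let $t\ge0$. By \eqref{eq:optimal}, Cauchy--Schwarz and Fact~\ref{fact:gauss}(i),
\[\Delta\le\|g^*\|\le\|m\Ind\{g^*>0\}\|\lesssim T\sqrt p,\qquad\text{while}\qquad\|g^*\|\asymp W\sqrt p/T.\]
Since $T^5\sqrt p\lesssim1$, we get $T^4\lesssim1/\Delta$. Hence $W\lesssim T^2$, $\|\ba^*\|\lesssim T^3\lesssim1/\Delta$ and $\kappa\gtrsim\Delta^2/T^4\gtrsim\Delta^3$. The display also gives $1+1/W\lesssim T\sqrt p/\Delta$. Multiplying by $e^{-0.3t^2}\lesssim\sqrt p/T^3$ proves \eqref{eq:kink}.
\end{proof}

\paragraph{Regression on Slabs.}
Let $K$ be a sufficiently large absolute constant. The constants hidden by $\lesssim$ never depend on $K$. In Sections~\ref{sec:prelims}--\ref{sec:proper} we set
\begin{equation}\label{eq:params}
k=\lceil K/\Delta\rceil,\qquad \xi=\Delta^4\eps^2/K,\qquad\text{so that}\qquad \xi(1+W)\lesssim\xi/\Delta\lesssim\kappa\eps^2/K.
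\end{equation}
Fix a unit vector $\bu$, and write $s=\dotp{\bu}{\bx}$ and $\bx_\perp=\bx-s\bu$. Let $\cP_\bu$ consist of the $L^2$ functions that, for each fixed $s$, are polynomials of degree at most $k$ in $\bx_\perp$. The orthogonal projection $\Pi$ onto $\cP_\bu$ acts separately for each $s$.

Split $\R$ into $n$ intervals of Gaussian mass $1/n$. Let $JF(\bx)$ be the average of $F$ when $s$ is replaced by a fresh Gaussian $\tilde s$ conditioned to lie in the same interval. Then $J$ is an orthogonal projection that commutes with $\Pi$. The bounded intervals have total length $O(\sqrt{\log n})$, and the two unbounded ones contribute $O((\log n)/n)$ to $\E[s^2]$. Thus $\E[(s-\tilde s)^2]\lesssim(\log n)/n$. We choose $n=\poly(1/\xi)$ so that
\begin{equation}\label{eq:J}
\|g^*-Jg^*\|\le\xi W.
\end{equation}
Put $\bar\eta=J\eta$ and $\bar h=\Pi\bar\eta$. Every interval $I$ satisfies $\E[\,|Z|\mid Z\in I]\le\inf_{s\in I}|s|+1$. Hence $|\bar\eta|\le\bar m$, where $\bar m=m+2|s|+1$ is $3$-Lipschitz and has norm at most $4$.

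\begin{lemma}\label{lem:reg}
With $d^{O(k)}\poly(1/\xi)\log(1/\delta)$ samples and time, one can compute $h\in J\cP_\bu$ such that $\|h-\bar h\|\le\xi$ with probability $1-\delta$. In that event, $\|h\|_4\le2\cdot3^{k/2}n^{1/4}$.
\end{lemma}

\begin{proof}
The function $\bar h$ is the projection of $\eta$ onto $J\cP_\bu$. This space has an orthonormal basis of at most $nd^k$ functions $\varphi=\sqrt n\,\Ind_I(s)H(\bx_\perp)$, with $H$ a normalized Hermite polynomial. Applying Fact~\ref{fact:gauss}(iii) on each interval gives $\|F\|_4\le3^{k/2}n^{1/4}\|F\|$ for all $F\in J\cP_\bu$. So $\E[y^2\varphi^2]\le\|m\|_4^2\|\varphi\|_4^2\lesssim3^k\sqrt n$, and we can estimate every coefficient $\E[y\varphi]$ to accuracy $\xi/\sqrt{nd^k}$. The last claim follows from $\|h\|\le2$.
\end{proof}

We call a function $h\in J\cP_\bu$ with $\|h-\bar h\|\le\xi$ a \emph{regressor along $\bu$}.

\section{An Efficient Algorithm for ReLU Regression}\label{sec:improper}

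This section proves Theorem~\ref{thm:improper}. For a unit vector $\bu$, let $b=b(\bu)=\dist(\bw^*,\R\bu)\le W$. The main step is that a regressor either competes with $g^*$ or locates it.

\begin{proposition}\label{prop:dichotomy}
Every regressor $h$ along $\bu$ satisfies $L(h)\le\opt+\xi^2$ or $\|h-g^*\|^2\lesssim\kappa(b^2+\eps^2)/K$.
\end{proposition}

In the second case we can extract a better direction from $h$.

\begin{lemma}\label{lem:round}
Suppose that $W>0$, $\|h-g^*\|^2\le\kappa W^2/4$ and $W/(2T)\le\lambda\le W/T$. Let $\bmu=\E[\bx\,\relu(h(\bx)-\lambda)]$. Then $\|\bmu/p'-\bw^*\|\lesssim\|h-g^*\|/\sqrt\kappa$ for some $p'\gtrsim p$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E[\bx\,\relu(g^*-\lambda)]=p'\bw^*$ with $p'=\pr[Z>t+\lambda/W]$. By \eqref{eq:tails}, $p'\gtrsim p$. The functions $\relu(h-\lambda)$ and $\relu(g^*-\lambda)$ differ by at most $|h-g^*|$, and both vanish outside $\cE=\{g^*>0\}\cup\{|h-g^*|>\lambda\}$. By Markov's inequality, $\pr[\cE]\le2p$. For every unit vector $\bv$, Fact~\ref{fact:gauss}(i) now gives
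\[|\dotp{\bv}{\bmu-p'\bw^*}|\le\|h-g^*\|\,\|\dotp{\bv}{\bx}\Ind_\cE\|\lesssim\|h-g^*\|\,T\sqrt p.\]
Dividing by $p'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
For each power of two $\lambda\in[\eps\Delta/K,K/\Delta]$, start from an arbitrary unit vector $\bu$ and repeat the following $\lceil\log_2(2K/(\eps\Delta))\rceil$ times.
\begin{enumerate}[leftmargin=*]
\item Compute a regressor $h$ along $\bu$ from fresh samples, and store it.
\item Estimate $\E[\bx\,\relu(h(\bx)-\lambda)]$ to Euclidean accuracy $\xi$ from Gaussian draws. If the estimate $\hat\bmu$ is nonzero, replace $\bu$ by $\hat\bmu/\|\hat\bmu\|$.
\end{enumerate}
Finally, estimate $\|h\|^2-2\E[yh]$ to accuracy $\eps/4$ for every stored $h$, and return the minimizer. By the bound on $\|h\|_4$ in Lemma~\ref{lem:reg}, all estimates succeed with probability $1-\delta$ within the stated resources. It suffices to show that some stored $h$ has $L(h)\le\opt+\eps/2$. Call such a round \emph{good}.

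A round with $b\le\eps$ is good, by Proposition~\ref{prop:dichotomy} and the inequality
\begin{equation}\label{eq:lip}
L(h)\le\opt+2\|h-g^*\|+\|h-g^*\|^2.
\end{equation}
This settles the case $W\le\eps$. Otherwise, by Lemma~\ref{lem:opt}, one of our values of $\lambda$ lies in $[W/(2T),W/T]$. Consider a round with this $\lambda$ that is not good. Then $b>\eps$ and $\|h-g^*\|^2\lesssim\kappa b^2/K$, so Lemma~\ref{lem:round} applies. Since $p'\gtrsim\kappa$, it gives
\[\|\hat\bmu/p'-\bw^*\|\lesssim b/\sqrt K+\xi/\kappa\lesssim b/\sqrt K.\]
For large $K$ the left-hand side is at most $b/2<W$. Thus $\hat\bmu\ne\mathbf 0$, and the round at least halves $b$. Initially $b\le W\le K/\Delta$, so some round is good.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dichotomy}}

Suppose that $b>0$. Write $\bw^*=\alpha\bu+b\bu'$ with $\bu'\perp\bu$ a unit vector, and let $z=\dotp{\bu'}{\bx}$. Then
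\[g^*=b\,\relu(z-\tau),\qquad\text{where }\tau=\tau(s)=-(\alpha s+\theta^*)/b.\]
Both of our algorithms rely on the following approximation, proved in Section~\ref{ssec:approx}.

\begin{proposition}\label{prop:approx}
We can write $g^*=P+R$, where $P\in\cP_\bu$, the remainder $R$ depends only on $(s,z)$, and
\begin{align}
\E[(1+|s|+|z|+g^*)\,|R|]+\|R\|^2&\lesssim\kappa b^2/K,\label{eq:R1}\\
\E[(1+s^2+\tau^2)R^2]&\lesssim b^3/\Delta.\label{eq:R2}
\end{align}
\end{proposition}

When $b=0$, we take $P=g^*$ and $R=0$. In either case, conditioning on $(s,z)$ and using Fact~\ref{fact:gauss}(ii) shows that
\begin{equation}\label{eq:R3}
\E[F\,|R|]\lesssim\kappa b^2/K\qquad\text{for every envelope }F.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
We have $L(h)=\E[y^2]-\|\bar h\|^2+\|h-\bar h\|^2$ and $\opt=\E[y^2]-\|g^*\|^2$. So the first alternative holds if $\|\bar h\|\ge\|g^*\|$. Otherwise, \eqref{eq:optimal} and $\bar\eta-\bar h\perp\cP_\bu$ give
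\begin{align*}
\tfrac12\|\bar h-g^*\|^2&\le\|g^*\|^2-\dotp{\bar h}{g^*}=\dotp{\eta-\bar h}{g^*}\\
&=\dotp{\eta}{g^*-Jg^*}+\dotp{\bar\eta-g^*}{R}+\dotp{g^*-\bar h}{R}.
\end{align*}
The first term is $O(\kappa\eps^2/K)$ by \eqref{eq:params} and \eqref{eq:J}. The second is at most $\E[(\bar m+g^*)|R|]\lesssim\kappa b^2/K$. The third is at most $\frac14\|\bar h-g^*\|^2+\|R\|^2$. Rearranging gives $\|\bar h-g^*\|^2\lesssim\kappa(b^2+\eps^2)/K$. The same bound holds for $h$, because $\|h-\bar h\|^2\le\xi\lesssim\kappa\eps^2/K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{ssec:approx}

We need a univariate approximation whose error decays as the kink moves into the tail.

\begin{lemma}\label{lem:univariate}
For all $k\ge1$ and $\tau\in\R$ there is a polynomial $q_\tau$ of degree at most $k$, measurable in $\tau$, such that $R_\tau(z)=\relu(z-\tau)-q_\tau(z)$ satisfies
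\[\E\big[(1+|Z|)|R_\tau(Z)|+R_\tau(Z)^2\big]\lesssim e^{-\tau^2/3}/k.\]
\end{lemma}

\begin{proof}
Suppose first that $k\le e^{\tau^2/6}$. Take $q_\tau=0$ if $\tau\ge0$, and $q_\tau(z)=z-\tau$ otherwise. Then $R_\tau(z)=\relu(\pm z-|\tau|)$, and the expectation is $O(e^{-\tau^2/2})=O(e^{-\tau^2/3}/k)$.

Now suppose that $k>e^{\tau^2/6}$, so that $k^{-3}\le e^{-\tau^2/3}/k$. Fix a real even Schwartz function $\psi$ with integral $1$ whose Fourier transform is supported in $[-1,1]$. All derivatives of $\psi$ are bounded by a single constant. Let $B=\sqrt k/5$ and $\sigma(z)=\int\relu(z-\zeta/B)\psi(\zeta)\,d\zeta$. Convolution with $\psi$ preserves affine functions, so
\[|\relu(z)-\sigma(z)|\le\frac1B\int_{|\zeta|\ge B|z|}|\zeta\psi(\zeta)|\,d\zeta\lesssim\frac{1}{B(1+B|z|)^5}.\]
Let $q_\tau$ be the degree-$k$ Taylor polynomial of $z\mapsto\sigma(z-\tau)$ at $0$. We bound the contributions of the smoothing error and the Taylor error separately.

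The smoothing error $(\relu-\sigma)(z-\tau)$ is $O(1)$, so its square is at most a constant times its absolute value. Its absolute value has Lebesgue integral $O(1/k)$. On $|z-\tau|\le1$ we have $(1+|z|)\phi(z)\lesssim e^{-\tau^2/3}$, and elsewhere the error is $O(k^{-3})$. Its contribution is therefore $O(e^{-\tau^2/3}/k)$.

Since $\sigma''(z)=B\psi(Bz)$, the Taylor error is $O(B^k|z|^{k+1}/(k+1)!)$. Using $\E[Z^{2k+2}]\le2^{k+1}(k+1)!$, its $L^2$-norm is $O((2eB^2/k)^{k/2})=O(2^{-k})$. Its contribution is $O(k^{-3})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $P=b\,q_{\tau(s)}(z)$ and $R=b\,R_{\tau(s)}(z)$. As $s$ varies, the point $(s,\tau(s))$ moves at speed $W/b$ along a line at distance $|t|$ from the origin. Therefore
\[\Gamma:=\E\big[(1+s^2+\tau^2)e^{-\tau^2/3}\big]\lesssim\int_\R e^{-0.3(s^2+\tau(s)^2)}\,ds\asymp\frac bW\,e^{-0.3t^2}.\]
Apply Lemma~\ref{lem:univariate} for each fixed $s$, and use $g^*\le b(1+|\tau|)(1+|z|)$. This gives
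\[\E[(1+|s|+|z|)|R|]\lesssim b\Gamma/k,\qquad \E[g^*|R|]+\E[(1+s^2+\tau^2)R^2]\lesssim b^2\Gamma/k.\]
By $b\le W$ and \eqref{eq:kink}, we have $(1+b)\Gamma\lesssim b\kappa/\Delta$. Since $k\ge K/\Delta$ and $\kappa\le1$, both \eqref{eq:R1} and \eqref{eq:R2} follow.
\end{proof}

\section{Finding the Best-Fitting ReLU}\label{sec:proper}

This section proves Theorem~\ref{thm:proper}. The algorithm refines a guess $\ba=(\bw,\theta)$ that comes with a radius $\rho$. Let $\bu=\bw/\|\bw\|$, or any unit vector if $\bw=\mathbf 0$. Define
\[\ell(\bx)=\dotp{\bw}{\bx}+\theta,\qquad\omega(\bx)=\frac1{1+\ell(\bx)^2/\rho^2}.\]
Both functions depend only on $s$, and $\omega$ is concentrated near the guessed kink. From a regressor $h$ along $\bu$, we compute
\[\bmu=\E[h\,\Ind\{\ell>0\}\,\bx_\perp],\qquad\bM=\E[\omega\,\nabla_\perp h\,(\nabla_\perp h)^\top],\]
where $\nabla_\perp$ is the gradient in $\bx_\perp$. In the basis of Lemma~\ref{lem:reg}, this requires only univariate integrals. Let $r=\lceil K^2k/\Delta^8\rceil=O(\Delta^{-9})$. Let $V$ be spanned by $\bu$, $\bmu$ and the top $\min\{r,d\}$ eigenvectors of $\bM$. Note that $r$ does not depend on $\rho$ or $\eps$.

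\begin{proposition}\label{prop:subspace}
If $\|\ba-\ba^*\|\le\rho$ and $\rho\ge\eps/8$, then $\dist(\bw^*,V)\le\rho/4$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We grow a tree of guesses. The root is $\ba=\mathbf 0$, with radius $K/\Delta$. At a node $\ba$ of radius $\rho\ge\eps/8$, we compute $V$ and take a $(\rho/4)$-net of the ball of radius $\rho$ around $\ba$ in $V\times\R$. A cubic grid gives such a net with $2^{O(r)}$ points. These points are the children of the node, and have radius $\rho/2$. Nodes of radius below $\eps/8$ are leaves.

Call a node \emph{valid} if it is within its radius of $\ba^*$. The root is valid by Lemma~\ref{lem:opt}. At a valid internal node, the projection of $\ba^*$ onto $V\times\R$ lies in the ball, because $\ba\in V\times\R$. By Proposition~\ref{prop:subspace}, this projection is within $\rho/4$ of $\ba^*$. So the node has a valid child, and some leaf is valid. Its ReLU $g$ satisfies $\|g-g^*\|\le\eps/8$, and hence $L(g)\le\opt+\eps/2$ by \eqref{eq:lip}. All leaves have norm $O(K/\Delta)$. We estimate $\|g\|^2-2\E[yg]$ to accuracy $\eps/4$ at every leaf, and return the minimizer.

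The tree has depth $O(\log(1/(\eps\Delta)))$ and $(1/(\eps\Delta))^{O(r)}=(1/\eps)^{\poly(1/\Delta)}$ nodes. This gives the running time. We use one fresh batch of samples for each level, with a union bound over the nodes of that level. The union bound multiplies the batch size by $\poly(1/\Delta)\log(1/\eps)$, which gives the sample bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:subspace}}

For a unit vector $\bv$, let $A_\bv F(\bx)$ be the average of $F$ when the $\bv$-coordinate of $\bx$ is redrawn. Let $D_\bv F=F-A_\bv F$. Both operators are orthogonal projections. The key lemma says that every direction used by $g^*$ earns a quadratic amount of correlation.

\begin{lemma}\label{lem:rigid}
For every unit vector $\bv$, we have $\dotp{\eta}{D_\bv g^*}\gtrsim\kappa\,\dotp{\bw^*}{\bv}^2$.
\end{lemma}

\begin{proof}
Let $\beta=\dotp{\bw^*}{\bv}$. If $\beta=0$, both sides vanish, so assume $\beta\ne0$. For $\zeta\in\R$, consider the ReLU
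\[g_\zeta(\bx)=\relu(\dotp{\bw^*-\beta\bv}{\bx}+\theta^*+\beta\zeta).\]
Let $N=\|g_Z\|$, a function of $Z$, and let $S=\|g^*\|$. Then $A_\bv g^*=\E_Z[g_Z]$ and $\E[N^2]=S^2$. Applying \eqref{eq:optimal} to each $g_\zeta$ gives
\[\dotp{\eta}{D_\bv g^*}\ge S^2-S\,\E[N]=\tfrac12\E[(N-S)^2].\]
It remains to show that $N$ is far from constant. Gaussian integration by parts gives
\[\E[(N-S)\cdot Z(N+S)]=\E[ZN^2]=\E[\dotp{\bv}{\bx}\,g^*(\bx)^2]=2\beta\,\E[g^*].\]
Splitting $\bv$ into components parallel and orthogonal to $\bw^*$, and using \eqref{eq:tails}, we also get
\[\E[Z^2N^2]=\E[\dotp{\bv}{\bx}^2g^*(\bx)^2]\lesssim T^2S^2.\]
By Cauchy--Schwarz and \eqref{eq:tails}, we conclude that $\E[(N-S)^2]\gtrsim\beta^2\E[g^*]^2/(T^2S^2)\asymp\kappa\beta^2$.
\end{proof}

From now on, assume that $\|\ba-\ba^*\|\le\rho$. Then $b=b(\bu)\le\rho$. We may assume $b>0$, since otherwise $\bw^*\in V$. We refine the decomposition of Proposition~\ref{prop:approx} to
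\[g^*=G+Q+R,\qquad G=\Ind\{\ell>0\}\,\ell^*,\qquad Q=P-G.\]
Both $G$ and $Q$ lie in $\cP_\bu$. The next lemma shows that $Q$ is small and concentrated near the kink.

\begin{lemma}\label{lem:weights}
We have $\E[\omega\bar m^2]\lesssim\rho/\Delta$ and $\E[Q^2/\omega]\lesssim\rho^3/\Delta$.
\end{lemma}

\begin{proof}
Let $U$ be the plane spanned by $\bu$ and $\bw^*$, and let $X=1+\|\bx_U\|$. Then $|\ell-\ell^*|\le\rho X$. We first show that
\begin{equation}\label{eq:anti}
\E[X^4\,\Ind\{|\ell^*|\le\gamma X\}]\lesssim\gamma/\Delta\qquad\text{for every }\gamma>0.
\end{equation}
For $j\ge1$ and $\gamma'>0$, the set $\{\bx\in U:\|\bx\|\le j,\ |\ell^*(\bx)|\le\gamma'\}$ has area $O(j^2\gamma'/\|\ba^*\|)$. This is clear if $\gamma'\ge\|\ba^*\|/2$. Otherwise, if the set is nonempty, then $\|\ba^*\|\le W+|\theta^*|\le(1+j)W+\|\ba^*\|/2$. In that case $W\gtrsim\|\ba^*\|/j$, and the area is at most $4j\gamma'/W$. On $\{j\le X<j+1\}$, the density of $\bx_U$ is at most $e^{-(j-1)^2/2}$. Taking $\gamma'=(j+1)\gamma$, summing over $j$, and using $\|\ba^*\|\ge\Delta$ proves \eqref{eq:anti}.

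We have $\omega\lesssim\sum_{i\ge0}4^{-i}\Ind\{|\ell|\le2^i\rho\}$, and $|\ell|\le2^i\rho$ implies $|\ell^*|\le2^{i+1}\rho X$. So Fact~\ref{fact:gauss}(ii) and \eqref{eq:anti} give
\[\E[\omega\bar m^2]\lesssim\E[\omega X^2]\lesssim\sum_{i\ge0}2^{-i}\rho/\Delta\lesssim\rho/\Delta.\]

For the second bound, write $Q=(g^*-G)-R$. The function $g^*-G$ vanishes unless exactly one of $\ell,\ell^*$ is positive. In that case $|\ell|,|\ell^*|\le\rho X$, so $|g^*-G|\le\rho X$ and $1/\omega\le2X^2$. By \eqref{eq:anti}, $\E[(g^*-G)^2/\omega]\lesssim\rho^3/\Delta$. Next,
\[|\ell|\le|\alpha s+\theta^*|+\rho(1+|s|)\le\rho(1+|s|+|\tau|).\]
Hence $1/\omega\lesssim1+s^2+\tau^2$, and \eqref{eq:R2} gives $\E[R^2/\omega]\lesssim\rho^3/\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
Let $\beta=\dist(\bw^*,V)$, and assume $\beta>0$. Let $\bv\perp V$ be the unit vector with $\dotp{\bw^*}{\bv}=\beta$. Since $\bv\perp\bu$, the operator $D_\bv$ commutes with $J$ and maps $\cP_\bu$ into itself. In particular, $\dotp{\bar\eta}{D_\bv P}=\dotp{\bar h}{D_\bv P}$. Therefore
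\[\dotp{\eta}{D_\bv g^*}=\dotp{D_\bv\eta}{g^*-Jg^*}+\dotp{\bar h-h}{D_\bv P}+\dotp{D_\bv\bar\eta}{R}+\dotp{h}{D_\bv G}+\dotp{D_\bv h}{Q}.\]
We show that each term is $O(\kappa\rho^2/K)$.

The first two terms total at most $\xi W+\xi\|P\|$. By \eqref{eq:R1}, $\|P\|\le1+\|R\|\lesssim1+W$. So they are $O(\kappa\eps^2/K)$ by \eqref{eq:params}, and $\eps\le8\rho$.

For the third term, $|D_\bv\bar\eta|\le\bar m+A_\bv\bar m$. The right-hand side is $6$-Lipschitz and has norm at most $8$, so \eqref{eq:R3} applies.

The fourth term vanishes. Indeed, $D_\bv G=\beta\,\Ind\{\ell>0\}\dotp{\bv}{\bx}$, so the term equals $\beta\dotp{\bmu}{\bv}=0$.

For the fifth term, recall that $\omega\le1$ depends only on $s$. Applying Fact~\ref{fact:gauss}(iii) and the contractivity of $\Pi$ for each fixed $s$, and then Lemma~\ref{lem:weights}, gives
\[\operatorname{tr}\bM\le k\,\E[\omega h^2]\le2k\big(\E[\omega\bar\eta^2]+\xi^2\big)\lesssim k\rho/\Delta.\]
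The Gaussian Poincar\'e inequality along $\bv$ gives $\E[\omega(D_\bv h)^2]\le\bv^\top\bM\bv$. This is at most $(\operatorname{tr}\bM)/r$, since $\bv$ is orthogonal to the top $r$ eigenvectors. By Cauchy--Schwarz and Lemma~\ref{lem:weights},
\[|\dotp{D_\bv h}{Q}|\lesssim\Big(\frac{k\rho}{r\Delta}\Big)^{1/2}\Big(\frac{\rho^3}{\Delta}\Big)^{1/2}\le\frac{\Delta^3\rho^2}{K}\lesssim\frac{\kappa\rho^2}{K}.\]

Lemma~\ref{lem:rigid} now gives $\kappa\beta^2\lesssim\kappa\rho^2/K$. For large $K$, this implies $\beta\le\rho/4$.
\end{proof}

\section{SQ Lower Bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Here $k$ is a free parameter, and we write $\bx=(s,\bx')\in\R\times\R^{d-1}$. Let $f:\R^2\to[-1,1]$ satisfy $\E[f(s,Z)Z^j]=0$ for all $s$ and all $0\le j\le k$. For a unit vector $\bv\in\R^{d-1}$, set $z=\dotp{\bv}{\bx'}$ and $F_\bv(\bx)=f(s,z)$. Note that $F_\bv$ is orthogonal to every function of $s$. In the distribution $\D_\bv$, the label is a fixed function of $s$ and a random sign $\chi$ with $\E[\chi\mid\bx]=F_\bv(\bx)$.

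\begin{proposition}\label{prop:sq}
Let $d$ be large, $1\le k\le d^{1/10}$ and $\eta_0\in L^2$. Consider an algorithm that makes at most $d^{k/16}$ queries of tolerance at least $d^{-k/16}$ and outputs $h\in L^2$. There are a unit vector $\bv$ and valid answers for $\D_\bv$ under which, with probability at least $1/2$,
\[|\dotp{h-\eta_0}{F_\bv}|\le d^{-k/16}\|h-\eta_0\|.\]
\end{proposition}

\begin{lemma}\label{lem:waves}
For $k\ge1$ and $|\tau|\le1$ there are $f_\tau,\tilde f_\tau:\R\to[-1,1]$, jointly measurable in $\tau$ and their argument, that are orthogonal to all polynomials of degree at most $k$ and satisfy
\[\E[f_\tau(Z)\relu(Z-\tau)]\gtrsim1/k,\qquad\E[\tilde f_\tau(Z)\sign(Z-\tau)]\gtrsim1/\sqrt k.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we will have $1\le k\le\eps^{-2}\le d^{1/10}$ when $c$ is small. We take $\bv$ and $h$ from Proposition~\ref{prop:sq}, and show that $h$ has excess error above $\eps$. In the first two parts, $\E[y\mid\bx]=\eta_0(s)+MF_\bv(\bx)$ for a number $M$. A hypothesis outside $L^2$ has infinite loss, and otherwise
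\begin{equation}\label{eq:nogain}
L(h)-L(\eta_0)=\|h-\eta_0\|^2-2M\dotp{h-\eta_0}{F_\bv}\ge-M^2d^{-k/8}.
\end{equation}

(i) Take $f(s,z)=f_0(z)$ and $y=\chi$, so $\eta_0=0$ and $M=1$. Lemma~\ref{lem:waves} gives $\sig\gtrsim1/k$, so $\sig\ge\Delta$ for some $k\asymp1/\Delta$. By \eqref{eq:nogain}, $L(h)-\opt\ge\Delta^2-d^{-1/8}>\eps$.

(ii) Let $\gamma=\sqrt\eps$ and $\eta_0=\relu(s)$. Take
\[f(s,z)=\Ind\{|s|\le\gamma\}f_{-s/\gamma}(z),\qquad y=\relu(s)+M\chi\,\Ind\{|s|\le\gamma\}.\]
The ReLU $g=\relu(s+\gamma z)$ satisfies $\|g-\eta_0\|^2\le\gamma^2$ and, by Lemma~\ref{lem:waves}, $\dotp{g}{F_\bv}\gtrsim\gamma^2/k$. With $M=Ck$ for a large constant $C$, we get $\opt\le L(g)\le L(\eta_0)-2\eps$. Choose $k=\lfloor\sqrt{\log(1/\eps)}/C\rfloor$. By \eqref{eq:nogain}, $L(h)-\opt\ge2\eps-d^{-1/8}\log d>\eps$.

The instance meets the assumptions. The noise $y-\relu(s)$ has magnitude at most $M$, and is nonzero with probability at most $\gamma\le e^{-M^2/2}$. So both $\relu(s)$ and the noise exceed $\zeta/2$ in absolute value with probability at most $e^{-\zeta^2/8}$. Also $\sig^2\ge\E[y^2]-L(\eta_0)=1/2$.

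(iii) Let $\Lambda=\sqrt{\log(Ck)}$ for a large constant $C$. Define $\gamma$ by $\pr[|s|\le\Lambda\gamma]=2\nu$, so that $\nu/\Lambda\le\gamma\le1$. Take $f(s,z)=\Ind\{|s|\le\gamma\}\tilde f_{-s/\gamma}(z)$. Let $y=\chi$ if $|s|\le\Lambda\gamma$, and $y=\sign(s)$ otherwise. Then $\E[y\mid\bx]=\eta_0+F_\bv$ with $\eta_0=\sign(s)\Ind\{|s|>\Lambda\gamma\}$, and the halfspace $\sign(s)$ has error $\nu$.

Outside the band $\{|s|\le\Lambda\gamma\}$, the halfspace $g=\sign(s+\gamma z)$ disagrees with $y$ only if $\Lambda\gamma<|s|\le\gamma|z|$. This event has probability at most $\gamma e^{-\Lambda^2/2}=\gamma/\sqrt{Ck}$. Lemma~\ref{lem:waves} gives $\dotp{g}{F_\bv}\gtrsim\gamma/\sqrt k$. For large $C$ and a suitable $k\asymp(\nu/\eps)^2/\log(\nu/\eps)$, it follows that
\[\E[yg]\ge1-2\nu+\Omega\big(\nu/\sqrt{k\log(Ck)}\big)\ge1-2\nu+4\eps.\]
The $\pm1$-valued output $h$ has $\E[yh]\le1-2\nu+2d^{-k/16}$. Its excess 0-1 error is thus at least $2\eps-d^{-1/16}>\eps$.
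\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sq} and Lemma~\ref{lem:waves}}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
We use the counting argument of \cite{Szo09}. By \cite[Lemma 3.7]{DKS17}, $\R^{d-1}$ contains $2^{\Omega(d^{1/8})}$ unit vectors whose pairwise inner products have absolute value $O(d^{-3/8})$. Keep $\lfloor d^{k/4}\rfloor$ of them. Expanding $f(s,\cdot)$ in Hermite polynomials gives $|\dotp{F_\bv}{F_{\bv'}}|\le|\dotp{\bv}{\bv'}|^{k+1}\le d^{-k/4}$ for distinct $\bv,\bv'$. The Gram matrix of the functions $F_\bv$ therefore has operator norm at most $2$. So if $\|\varphi\|\le1$, then $|\dotp{\varphi}{F_\bv}|>d^{-k/16}$ for at most $2d^{k/8}$ of the vectors.

Let $\D_0$ be the distribution in which $\chi$ is uniform and independent of $\bx$. For each query $q$, we have $\E_{\D_\bv}[q]-\E_{\D_0}[q]=\dotp{\varphi_q}{F_\bv}$, where $\varphi_q(\bx)\in[-1,1]$ is half the difference between the values of $q$ at $\chi=1$ and $\chi=-1$. Fix the random bits of the algorithm, and answer every query according to $\D_0$. The queries and the normalization of $h-\eta_0$ exclude at most $2d^{k/8}(d^{k/16}+1)$ vectors, which is less than half of them. For all other $\bv$, the answers are valid and the claimed inequality holds. Averaging over the random bits gives a single $\bv$ that survives with probability at least $1/2$. For this $\bv$, answer according to $\D_0$ whenever that is valid, and truthfully otherwise.
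\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:waves}]
Let $B=C\sqrt k$ for a large constant $C$. The $j$-th Hermite coefficient of $e^{iBz}$ is $(iB)^je^{-B^2/2}/\sqrt{j!}$. Its part of degree at most $k$ thus has squared norm
\[e^{-B^2}\sum_{j\le k}B^{2j}/j!\le2^ke^{-B^2/2}.\]
By Fact~\ref{fact:gauss}(iii), every real polynomial $q$ of degree at most $k$ satisfies $|\E[q(Z)e^{iBZ}]|\le e^{-B^2/8}\|q\|_1$. By the Hahn--Banach theorem, the real and imaginary parts of this functional are represented by functions of supremum norm at most $e^{-B^2/8}$. Subtracting them gives a function $\Phi$ that is orthogonal to all such $q$ and satisfies $|\Phi(z)-e^{iBz}|\le2e^{-B^2/8}$. Set
\[f_\tau=-\tfrac12\operatorname{Re}(e^{-iB\tau}\Phi),\qquad\tilde f_\tau=\tfrac12\operatorname{Im}(e^{-iB\tau}\Phi).\]
Repeated integration by parts gives, uniformly for $|\tau|\le1$,
\begin{align*}
-\int_0^\infty\zeta\phi(\tau+\zeta)\cos(B\zeta)\,d\zeta&=\phi(\tau)/B^2+O(B^{-3}),\\
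\int_0^\infty\phi(\tau+\zeta)\sin(B\zeta)\,d\zeta&=\phi(\tau)/B+O(B^{-2}).
\end{align*}
Since $\E[\tilde f_\tau(Z)]=0$, we also have $\E[\tilde f_\tau(Z)\sign(Z-\tau)]=2\,\E[\tilde f_\tau(Z)\Ind\{Z>\tau\}]$. Replacing $e^{iBz}$ by $\Phi$ changes each correlation by $O(e^{-B^2/8})$. Both bounds follow for large $C$.
\end{proof}

\end{document}
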